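# The Price of Irregularity in Hierarchical Graph Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of mapping a graph of $n$ processes to a tree network of height $h$ with $k$ processors at its leaves. For regular trees, Räcke and Stotz approximate the communication cost within $O(\log n)$ while overloading the processors by a factor of $(1+\varepsilon)h$. Under standard complexity assumptions, we show that this guarantee does not extend to irregular trees, even if the processors are identical and the cost may exceed the optimum by a factor of $2^n$.

Under the Exponential Time Hypothesis, and with costs written in binary, polynomial-time algorithms need overload $\Omega(h\log k)$ for all heights between $2\log^*k$ and a small constant times $\log k/(\log\log k)^2$. Constant overload is impossible already at height 3, unless P = NP.

We match the first bound with a randomized $(O(\log n),O(h\log k))$-approximation algorithm for arbitrary trees, which runs in polynomial time for $h=O(\log k)$.

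**Keywords and phrases** graph partitioning, hardness of approximation, scheduling

## 1 Introduction

A parallel application can be described by a graph whose vertices are processes and whose edges are communication demands. The machine that runs it is often a tree of racks, nodes and cores, and a message costs more the higher it has to climb. One wants a cheap placement that respects the capacities of the processors. An $(\alpha,\beta)$-approximation pays at most $\alpha$ times the optimal cost and exceeds the capacities by a factor of at most $\beta$. We call this factor the *overload*.

If the tree is a star with identical processors, the problem is balanced partitioning. Even et al. [6] give an $(O(\log n),2)$-approximation, and Feldmann and Foschini [9] reduce the overload to $1+\varepsilon$. The star has been generalized in two directions.

The first direction keeps the height at 1 and allows different capacities. Krauthgamer et al. [14] obtain an $(O(\log n),O(1))$-approximation, and Makarychev and Makarychev [15] obtain $(O(\sqrt{\log n\log k}),5+\varepsilon)$. On a single level, irregularity therefore costs only a constant factor.

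The second direction allows any height $h$ but requires a regular tree. Hajiaghayi et al. [10] introduce this Hierarchical Graph Partitioning problem and achieve $(O(\log n),(1+\varepsilon)(h+1))$ for constant $h$. Räcke and Stotz [18] achieve $(O(\log n),(1+\varepsilon)h)$ for every $h$. They also relate the dependence on $h$ to a scheduling problem in which every job is copied $g$ times.

Together, these results suggest that overload $O(h)$ should be possible on every tree. The question is natural, since an application that is granted only part of a regular machine sees an irregular tree. The closest lower bound we know is for Capacitated Metric Labeling, a more general problem that also has assignment costs. There, Andrews et al. [1] show under a complexity assumption that any finite cost guarantee requires overload $\Omega(\log^{1/2-\varepsilon}k)$.

### 1.1 Our Contribution

We show that, for a wide range of heights, the right overload on irregular trees is $h\log k$. The lower bounds hold for *unit instances*. In these, the workload graph is a tree, $n=k$, and all vertex weights and capacities are 1. We write ETH for the Exponential Time Hypothesis and QP for quasi-polynomial time. Costs are written in binary.

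▶ **Theorem 1.** *There is a constant $\kappa>0$ with the following property. Let $h=h(k)$ be computable in time polynomial in $k$, and let $2\log^*k\le h\le\kappa\log k/(\log\log k)^2$ for all large $k$. Under ETH, there is no polynomial-time $(2^n,\kappa h\log k)$-approximation algorithm for unit instances of height $h(k)$. If $h\le\log^{1-\varepsilon}k$ for a constant $\varepsilon>0$, the assumption $\mathrm{NP}\not\subseteq\mathrm{QP}$ suffices.*

At the top of this range the overload is $\Omega((\log k/\log\log k)^2)$. The bound carries over to Capacitated Metric Labeling, even on ultrametrics and without assignment costs. For cost factors up to $2^n$, it raises the exponent in [1] from $1/2-\varepsilon$ to $2-\varepsilon$.

Constant heights are hard as well. Let $\log^{(i)}$ denote the $i$-fold logarithm.

▶ **Theorem 2.**

*(a) Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time $(2^n,O(1))$-approximation algorithm for unit instances of height 3, nor for instances of height 2 with arbitrary capacities.*

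*(b) Unless $\mathrm{NP}\subseteq\mathrm{QP}$, there is no polynomial-time $(2^n,o(\log k/\log^{(h-3)}k))$-approximation algorithm for unit instances of any fixed height $h\ge5$.*

Both heights in part (a) are the smallest possible. Our last result is an algorithm.

▶ **Theorem 3.** *There is a randomized $(O(\log n),O(h\log k))$-approximation algorithm for arbitrary trees and capacities. Its expected running time is polynomial in the input size and $2^h$.*

Our reductions are deterministic, so they also exclude randomized algorithms under the randomized versions of the assumptions. In that sense Theorem 1 is tight up to a constant factor.

Two limitations should be noted. First, our hard networks are irregular, so we prove nothing about the best overload on regular trees. Second, even against a polynomial cost factor, our instances use costs as large as $n^{O(h)}$. These are polynomially bounded, as assumed for convenience in [18], only for constant $h$.

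The proof of Theorem 1 takes the idea of copied jobs from [18] and applies it to Vector Scheduling, whose hardness without copies is studied in [4, 20]. We construct an instance with roughly $2^{O(t)}$ dimensions on which $g\ge t$ copies force a load of $g+\Omega(\sqrt{gt})$. The load on one level of the network becomes the number of copies on the next. After $h$ levels the load is $\Omega(h^2t)$, while $\log k=O(ht)$. Related ideas are the square-root gap for discrepancy of Charikar et al. [3] and the recursive construction of Halperin and Krauthgamer [11].

### 1.2 Basic Notation

The workload is a graph $G=(V,E)$ with $n$ vertices, vertex weights $w$ and edge costs $c$. The *network* is a rooted tree $H$ with its root on level 0 and all its $k\ge2$ leaves on level $h$. A leaf $x$ is a *processor* of capacity $b(x)>0$. Level $\ell$ has a price $\mu_\ell\ge0$.

A *mapping* $f$ assigns a processor to every vertex, and $f_\ell(u)$ is the ancestor of $f(u)$ on level $\ell$. As in [18], a cut edge is charged at both ends:
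$$\operatorname{cost}(f)=2\sum_{uv\in E}c(uv)\sum_{\ell:\,f_\ell(u)\ne f_\ell(v)}\mu_\ell .$$
The overload of $f$ is $\max_x w(f^{-1}(x))/b(x)$. We assume that a mapping of overload at most 1 exists, and $\mathsf{OPT}$ is the least cost of such a mapping. A network is *regular* if nodes on the same level have equally many children and $b\equiv w(V)/k$.

Logarithms are to base 2, and $[m]=\{1,\dots,m\}$.

## 2 Lower Bounds on the Overload

We first pass from mappings to homomorphisms between trees. We then construct the scheduling instance and stack it to prove Theorems 1 and 2(b). Height 3 is treated last.

### 2.1 Homomorphisms of Trees

In this section, all leaves of a rooted tree lie on its last level. Let $F$ and $H$ be rooted trees of the same height. A *homomorphism* from $F$ to $H$ maps the root to the root, and the children of each node to children of its image. Its *load* is the largest number of leaves that share an image. Let $\operatorname{load}(F,H)$ be the least load of a homomorphism.

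▶ **Lemma 4.** *Let $F$ and $H$ have height $h$ and $k$ leaves each, and let $\alpha\ge1$ be an integer. One can construct in polynomial time a unit instance on $H$, with costs and prices at most $(2\alpha k)^h$, that has the following property. If $\operatorname{load}(F,H)=1$, then every mapping of cost at most $\alpha\cdot\mathsf{OPT}$ extends to a homomorphism from $F$ to $H$.*

**Proof.** Let $M=2\alpha k$ and $\mu_\ell=M^{h-\ell}$. The vertices of $G$ are the leaves of $F$. Order the children of every node of $F$, and represent each node by its leftmost leaf. For every node on level $\ell\ge1$ that is not a leftmost child, join its representative to that of its parent by an edge of cost $M^\ell$. Then $G$ is a tree, and the leaves below a level-$\ell$ node are connected by edges of cost at least $M^{\ell+1}$.

A homomorphism cuts an edge of cost $M^\ell$ only on levels $\ell,\dots,h$, so it pays at most $4M^h$ per edge. If $\operatorname{load}(F,H)=1$, it follows that $\alpha\cdot\mathsf{OPT}<4\alpha kM^h=2M^{h+1}$.

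If $f_\ell$ is not constant on the leaves below some level-$\ell$ node of $F$, then $f$ pays at least $2M^{\ell+1}\mu_\ell=2M^{h+1}$. Every cheaper mapping therefore extends to a homomorphism. ◀

Hence a $(2^n,\beta)$-approximation algorithm distinguishes $\operatorname{load}(F,H)=1$ from $\operatorname{load}(F,H)>\beta$: we check whether its output extends to a homomorphism of load at most $\beta$.

Irregular trees can encode vectors. Fix positive integers $d,C,\beta$ and let $R=3\beta C$. For a nonzero vector $a\in\{0,\dots,C\}^d$, we define a tree $Y(a)$ of height 2. For each $i\in[d]$, its root has $a_iR^{2(d-i)}$ children of *class* $i$, and each of these has $R^i$ leaves. The tree has between $R$ and $R^{2d}$ leaves.

▶ **Lemma 5.** *Let $a^1,\dots,a^m$ and $a'$ be such vectors, and let $A=\sum_ja^j$. If $A\le a'$, then the trees $Y(a^j)$ can be mapped homomorphically to $Y(a')$ with combined load 1. If they can be mapped with combined load at most $\beta$, then $A\le\beta a'$.*

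**Proof.** For the first statement, map the children injectively within each class. For the second, note that a child of class $i$ cannot be mapped to a smaller class, because $R>\beta$. Counting leaves gives
$$A_iR^{2d-i}\le\beta\sum_{j\ge i}a'_jR^{2d-j}\le\beta\Big(a'_i+\frac{2C}{R}\Big)R^{2d-i}=\Big(\beta a'_i+\frac23\Big)R^{2d-i}.$$
Since $A_i$ is an integer, $A_i\le\beta a_i'$. ◀

One more level gives many small trees that do not fit into each other.

▶ **Lemma 6.** *For integers $P,B\ge2$, one can construct trees $Z_1,\dots,Z_P$ of height 3 with $\operatorname{load}(Z_p,Z_q)>B$ for all $p\ne q$. Each has more than $B$ and at most $B^{O(\log\log 4P)}$ leaves.*

**Proof.** Let $P'=2\lceil\log P\rceil$. Writing each number in binary, followed by the complementary bits, gives $P$ pairwise incomparable sets $I_p\subseteq[P']$. In the same way, take $P'$ pairwise incomparable 0/1-vectors of dimension $d=2\lceil\log P'\rceil$. Let $Y_1,\dots,Y_{P'}$ be their trees for $C=1$ and $\beta=B$. By Lemma 5, $\operatorname{load}(Y_i,Y_j)>B$ for $i\ne j$.

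Let $Z_p$ consist of a root with the subtrees $Y_i$, $i\in I_p$. It has between $3B$ and $P'(3B)^{2d}$ leaves. For $p\neq q$, a homomorphism from $Z_p$ to $Z_q$ maps a subtree $Y_i$ with $i\in I_p\setminus I_q$ to some $Y_j$ with $j\ne i$. ◀

### 2.2 Scheduling Copies of Jobs

We start from the repeated 3-coloring game. Let $X$ be a 5-regular graph on $N$ vertices, and let $U=E(X)^r$ and $W=V(X)^r$. Call $u\in U$ and $v\in W$ *adjacent* if $v_i$ is an endpoint of $u_i$ for every $i$. Each $v$ has $D=5^r$ neighbors, denoted $v[1],\dots,v[D]$.

A *label* $\sigma$ of $u$ gives, separately for each $i$, two different colors from $[3]$ to the endpoints of $u_i$. There are $K=6^r$ such labels. The labels of $v$ form the set $\Gamma=[3]^r$. If $u$ and $v$ are adjacent, $\sigma$ projects to a label $\sigma|_v\in\Gamma$, and each element of $\Gamma$ has $2^r$ preimages.

The *value* of the game is the largest probability, over all labelings, that the label of $v[p]$ projects to the label of $v$ for uniformly random $v$ and $p$. Proposition 15 of Feige et al. [8] and the parallel repetition theorem [19] give the following (see also [5, Section 2]).

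▶ **Theorem 7** ([8, 19]). *There are a constant $\gamma>0$ and a polynomial-time reduction from 3SAT to 5-regular graphs $X$ with the following properties. A satisfiable formula gives a 3-colorable graph (a yes-instance). An unsatisfiable formula gives a graph whose game has value at most $2^{-\gamma r}$ for every $r$ (a no-instance).*

Our scheduling instance has $K$ machines. Its set $J$ of *jobs* consists of all pairs $(u,\sigma)$. For $v\in W$ and $\varphi:\Gamma\to[D]$, define the *test*
$$q(v,\varphi)=\{(v[p],\sigma)\;:\;p\in[D],\ \varphi(\sigma|_v)=p\}.$$
Every test contains $3^r\cdot2^r=K$ jobs. The next lemma uses the known symmetry of the coloring game [5, 8].

▶ **Lemma 8.** *In a yes-instance, the jobs can be assigned so that every machine receives exactly one job of every test, and exactly one job $(u,\sigma)$ for every $u$.*

**Proof.** Let $\chi$ be a proper coloring. Index the machines by tuples $(\pi_1,\dots,\pi_r)$ of permutations of $[3]$. For every $u$, such a machine receives the label that colors $u_i$ by $\pi_i\circ\chi$ for each $i$. This assigns every job exactly once.

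On a fixed machine, the labels of all neighbors of $v$ project to the same $\tau\in\Gamma$. So the only job of $q(v,\varphi)$ on this machine is the one that belongs to $v[\varphi(\tau)]$. ◀

Fix integers $2\le t\le B$, and let $r$ be the least integer with $2^{-\gamma r}\le B^{-6}$. Then $r=O(\log B)$, and $D$, $K$ and $|\Gamma|$ are polynomial in $B$. There are too many functions $\varphi$ to use them all, so we select a subfamily $\Phi$.

For $2\le m\le t$, define a distribution $\mathcal D_m$ on functions as follows. Choose $p_1,\dots,p_m\in[D]$ and $\psi:\Gamma\to[m]$ independently and uniformly, and let $\varphi(\tau)=p_{\psi(\tau)}$. A *threshold event* is a set
$$\Big\{\varphi:\sum_{\tau\in\Gamma}\nu(\varphi(\tau),\tau)\ge z\Big\},\qquad\text{where }\nu:[D]\times\Gamma\to\{0,\dots,B\}\text{ and }z\in[B].$$
It is *likely* if it has probability at least $\eta=2^{-4(t+1)}/(2B^2)$ under some $\mathcal D_m$.

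Under the uniform mixture of the $\mathcal D_m$, every likely event has probability at least $\eta/t$. So, in any collection of likely events, some function lies in at least an $\eta/t$ fraction. There are $2^{\operatorname{poly}(B)}$ threshold events. The greedy algorithm therefore finds $2^{O(t)}B^{O(1)}$ functions that meet every likely event. By exhaustive enumeration it runs in time $2^{\operatorname{poly}(B)}$.

Let $\Phi$ consist of these functions and the $D$ constant functions. Let $Q$ be the family of tests $q(v,\varphi)$ with $v\in W$ and $\varphi\in\Phi$. Then
$$\log(K|Q|)=O(t+\log N\log B).\tag{1}$$

A *$g$-fold schedule* assigns $g$ copies of every job to the $K$ machines. Its *makespan* is the largest number of copies that lie on one machine and belong to one test of $Q$. To bound it we need a special case of the estimates of Montgomery-Smith [16], for which we include a short proof.

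▶ **Claim 9.** *Let $\delta$ be an integer vector with $\|\delta\|_1=S\ge t$, and let $\zeta$ be a vector of independent uniform signs. Then $\langle\zeta,\delta\rangle\ge\sqrt{tS/8}$ with probability at least $2^{-4(t+1)}$.*

**Proof.** Let every coordinate of absolute value at least $S/t$ form its own block. Group the other nonzero coordinates greedily into blocks with $\ell_1$-norm in $[S/t,2S/t)$, leaving at most one lighter block. There are at most $t+1$ blocks.

Every block $A$ satisfies $\|\delta_A\|_2\ge\|\delta_A\|_1/\sqrt{2S/t}$. This is clear for singletons. For the other blocks it follows from $\|\delta_A\|_2^2\ge\|\delta_A\|_1$, which holds by integrality.

The signed sum over $A$ is symmetric, and its fourth moment is at most $3\|\delta_A\|_2^4$. By the Paley–Zygmund inequality, it is at least $\|\delta_A\|_2/2$ with probability at least $3/32>2^{-4}$. The blocks are independent. If all of them succeed, the total is at least $S/(2\sqrt{2S/t})=\sqrt{tS/8}$. ◀

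▶ **Lemma 10.** *In a no-instance, every $g$-fold schedule has makespan at least*

*(a) $t/\lceil\log m\rceil$, for every integer $m$ with $2\le m\le t$ and $mg\ge t$;*

*(b) $\min\{B,\ g+\sqrt{gt}/4\}$, if $g\ge t$.*

**Proof.** We may assume that the makespan is less than $B$. Since $\Phi$ contains the constant functions, every machine then holds fewer than $B$ copies of jobs of any one $u$. For a machine $i$ and $v\in W$, let $\nu(p,\tau)$ be the number of copies on $i$ of jobs $(v[p],\sigma)$ with $\sigma|_v=\tau$. The load of $i$ in the test $q(v,\varphi)$ is $\sum_\tau\nu(\varphi(\tau),\tau)$.

In part (b) let $m=2$. Choose $i$, $v$ and $p_1,\dots,p_m$ independently and uniformly. Let $S\le mB$ be the sum of all entries of the vectors $\nu(p_1,\cdot),\dots,\nu(p_m,\cdot)$. The jobs of each $u$ have $gK$ copies in total, so $\mathbb E[S]=mg$. Call the choice *good* if these vectors have disjoint supports and $S\ge mg$.

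We first bound the probability that two given supports intersect. Fix $i$, and give every $u$ a random one of its labels on machine $i$. To label $v$, choose a random neighbor and project an independent random one of its labels on machine $i$. Use an arbitrary label where none is available. The expected success probability of this labeling is at least $B^{-2}$ times the probability of an intersection. The latter is therefore at most $B^{-4}$.

Let $S'=S$ if all supports are disjoint, and $S'=0$ otherwise. Then
$$\mathbb E[S']\ge mg-mB\binom m2B^{-4}\ge mg-\tfrac12 .$$
As $S'$ is an integer, we also have $\mathbb E[S']\le mg-1+mB\Pr[\text{good}]$. Thus $\Pr[\text{good}]\ge1/(2B^2)$. Fix $i$ and $v$ for which this bound holds over the choice of $p_1,\dots,p_m$. Now consider a good choice and a random $\psi$.

For (a), let $z=\lceil t/\lceil\log m\rceil\rceil$, so that $z\le t\le S$. Select at most $z$ labels from the supports whose entries sum to at least $z$. With probability at least $m^{-z}\ge2^{-2t}$, the function $\psi$ sends each of them to the index of the support that contains it. The load is then at least $z$.

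For (b), let $\delta=\nu(p_1,\cdot)-\nu(p_2,\cdot)$. The supports are disjoint, so $\|\delta\|_1=S\ge2g$. The load equals $(S+\langle\zeta,\delta\rangle)/2$, where $\zeta_\tau=1$ if $\psi(\tau)=1$ and $\zeta_\tau=-1$ otherwise. By Claim 9, it is at least $g+\sqrt{gt}/4$ with probability at least $2^{-4(t+1)}$.

In both cases, reaching the claimed bound is a likely threshold event. Some function of $\Phi$ lies in this event. ◀

### 2.3 Stacking the Instances

Let $s\ge1$, $t\ge2$ and $B=s^2t$. Put $m_0=t$ and $m_{i+1}=\lceil\log m_i\rceil$. This sequence first reaches 1 at index $\log^*t$. Define
$$g_i=\lceil t/m_i\rceil\quad(0\le i\le\log^*t),\qquad g_{\log^*t+j}=\big\lceil t(1+j/9)^2\big\rceil\quad(j\ge0).$$
Then $g_0=1$, and $g_i\le B$ for all $i\le s$.

In a no-instance, every $g_i$-fold schedule with $i<s$ has makespan at least $g_{i+1}$. For $i<\log^*t$, this is Lemma 10(a) with $m=m_i$. For the remaining $i$, it follows from Lemma 10(b), because $a^2+a/4\ge(a+1/9)^2$ for all $a\ge1$.

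▶ **Lemma 11.** *There is a constant $\kappa_0\ge1$ with the following property. If $\log k\ge\kappa_0s(t+\log N\log B)$, one can construct trees $F$ and $H$ of height $s+4$, with $k$ leaves each, in time $\operatorname{poly}(k)\cdot2^{\operatorname{poly}(B)}$. They satisfy $\operatorname{load}(F,H)=1$ in a yes-instance, and $\operatorname{load}(F,H)\ge g_s$ in a no-instance.*

**Proof.** Use Lemma 6 to obtain a tree $Z_{\vec q}$ for every $\vec q=(q_1,\dots,q_s)\in Q^s$. For $\ell\le s$, level $\ell$ of $F$ is $J^\ell$ and level $\ell$ of $H$ is $[K]^\ell$. The parent of a sequence is obtained by deleting its last entry.

Below every level-$s$ node of $H$, attach one copy of every $Z_{\vec q}$ as a child subtree. Below a level-$s$ node $\vec\jmath$ of $F$, attach a copy of $Z_{\vec q}$ whenever $\vec\jmath\in q_1\times\dots\times q_s$. Every job lies in some test of $Q$, so every such node receives a subtree.

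Every test has $K$ jobs, so both trees contain exactly $K^s$ copies of each $Z_{\vec q}$. By (1) and Lemma 6, the logarithm of the size of $Z_{\vec q}$ is $O(\log B\,(\log B+\log\log N))$, and $\log^2B=O(st)$. Using (1) again, the common number of leaves is at most $k$ if $\kappa_0$ is large enough. Attach paths of length $s+4$ to both roots until it is exactly $k$.

In a yes-instance, apply the assignment of Lemma 8 to every entry of a sequence. For every $\vec q$, each level-$s$ node of $H$ receives exactly one node of $q_1\times\dots\times q_s$. We can therefore match the copies of $Z_{\vec q}$ bijectively. Matching the paths as well gives load 1.

In a no-instance, suppose that a homomorphism has load less than $g_s\le B$. No node of $J$ is mapped to a path, because it has more than $B$ leaves. We claim that for every $\ell\le s$ there are tests $q_1,\dots,q_\ell$ and a node of $[K]^\ell$ that receives at least $g_\ell$ nodes of $q_1\times\dots\times q_\ell$.

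This is trivial for $\ell=0$. Given $g_\ell$ such nodes with $\ell<s$, their children form $g_\ell$ copies of $J$. The homomorphism distributes these copies over the $K$ children of one node, which is a $g_\ell$-fold schedule. Its makespan is at least $g_{\ell+1}$, and this supplies the next node and the next test.

Thus $g_s$ copies of one tree $Z_{\vec q}$ are mapped below the same level-$s$ node. By Lemma 6, all of them go to its single copy of $Z_{\vec q}$. The average load on the leaves of that copy is at least $g_s$, a contradiction. ◀

**Proof of Theorems 1 and 2(b).** Given $k$ and $h$, let $s=h-4$ and $t=\lfloor\log k/(2\kappa_0s)\rfloor$. Then $B\le\log^2k$. If
$$4\kappa_0\,h\log N\log\log k\le\log k,\tag{2}$$
then $t\ge2$ and Lemma 11 applies. By Lemma 4, a polynomial-time $(2^n,\beta)$-approximation with $\beta<g_s$ then distinguishes yes-instances from no-instances. For large $k$ this takes time at most $2^{(\log k)^a}$, where $a$ is an absolute constant.

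We next bound $g_s$. Let $h\ge2\log^*k$ and let $k$ be large. Since $t\le\log k$, we have $s-\log^*t\ge h/2-3\ge0$. Hence
$$g_s\ge t\Big(\frac h{18}\Big)^2\ge\frac{h\log k}{1296\,\kappa_0}.$$
If instead $h\ge5$ is fixed, then $m_s=O(\log^{(s)}t)$, and so $g_s=\Omega(\log k/\log^{(h-3)}k)$.

It remains to choose $k$. For a 3SAT formula with $n_0$ variables, let $\log k=\lceil n_0^{1/(2a)}\rceil$. Then $\log N=O(\log\log k)$, so (2) holds for $h\le\kappa\log k/(\log\log k)^2$ if $\kappa$ is small enough. The running time is $2^{O(\sqrt{n_0})}$, which contradicts ETH.

If $h\le\log^{1-\varepsilon}k$, which includes the case of fixed $h$, let $\log k=\lceil(\log N)^{2/\varepsilon}\rceil$ instead. Then (2) holds for large $N$, and the running time is quasi-polynomial in $N$. ◀

### 2.4 Networks of Height Three

Fix an integer $\beta\ge1$. Choose a constant $r$ with $2^{-\gamma r}<1/(4\beta)$ and $D>8\beta^2$. We now exchange the roles of jobs and tests, in the manner of Feige's reduction for Set Cover [7].

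The *items* are all pairs $(v,\varphi)$ with $v\in W$ and $\varphi:\Gamma\to[D]$. The *bins* are the elements of $U$. A pair $(u,\sigma)$ *covers* the item $(v,\varphi)$ if it lies in $q(v,\varphi)$.

▶ **Lemma 12.** *In a no-instance, let $y(u,\sigma)\ge0$ be weights with $\sum_\sigma y(u,\sigma)\le\beta$ for every $u$. Then there is an item such that, for every bin $u$, the pairs $(u,\sigma)$ that cover it have total weight less than 1.*

**Proof.** For given $v$, let $y_p(\tau)$ be the total weight of the pairs $(v[p],\sigma)$ with $\sigma|_v=\tau$. Call $\tau$ *heavy* for $p$ if $y_p(\tau)\ge1/2$.

Suppose that every $v$ has a label that is heavy for at least half of the indices $p$. Give $v$ this label, and give each $u$ the label $\sigma$ with probability at least $y(u,\sigma)/\beta$. This shows that the value is at least $1/(4\beta)$, a contradiction. So fix some $v$ without such a label.

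Independently for every $\tau$, choose $\varphi(\tau)$ uniformly among the indices for which $\tau$ is not heavy. There are at least $D/2$ of them. The weight with which bin $v[p]$ covers $(v,\varphi)$ is $\sum_\tau\xi_\tau$, where $\xi_\tau=y_p(\tau)$ if $\varphi(\tau)=p$, and $\xi_\tau=0$ otherwise.

All $\xi_\tau$ are less than $1/2$. So if their sum is at least 1, then $\sum_{\tau\ne\tau'}\xi_\tau\xi_{\tau'}\ge1/2$, where the sum is over ordered pairs. The expectation of this last sum is at most $(2\beta/D)^2$. By Markov's inequality and a union bound over $p$, some bin reaches weight 1 with probability at most $8\beta^2/D<1$. ◀

**Proof of Theorem 2(a).** We give every item and every bin a vector with $d=O(\log N)$ entries of constant size. Fix a proper 6-coloring of $X$. The *type* of an item $(v,\varphi)$ consists of $\varphi$ and the colors of $v_1,\dots,v_r$. The number $\vartheta$ of types is constant. Call $(v,\varphi)$ adjacent to $u$ if $v$ is. The items adjacent to a fixed bin have distinct types. Let $C=\vartheta\cdot\vartheta!$.

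*Adjacency coordinates.* We use a cover-free family obtained from a code [12]. Let $L=\lceil\log N\rceil$. A Hamming ball of radius $L/2$ in $[16]^L$ contains at most $8^L$ words. So we can greedily assign words to the vertices of $X$ such that any two agree in fewer than $L/2$ positions. View the word of $x$ as a set $A_x\subseteq[L]\times[16]$ of size $L$. No such set is contained in the union of two others.

There is one coordinate for every $i\in[r]$ and $e\in[L]\times[16]$. The item $(v,\varphi)$ has entry 1 if $e\in A_{v_i}$. The bin $u$ has entry $C$ if $e\in A_x$ for an endpoint $x$ of $u_i$. All other entries are 0.

*Weight coordinates.* There is one coordinate for every function $\omega$ from types to $\{0,\dots,\vartheta!\}$. The entry of an item is the value of $\omega$ on its type. The entry of bin $u$ is the maximum, over $\sigma$, of the total entry of the items covered by $(u,\sigma)$. It is at most $C$.

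Let $F$ be a root with one subtree $Y(a)$ for each item, where $a$ is the vector of the item. Build $H$ from the bins in the same way. Both trees have height 3 and polynomial size.

In a yes-instance, the jobs on any one machine of Lemma 8 select one label per bin and cover every item once. Put each item into the bin that covers it. The item vectors in a bin sum to at most the bin vector, so $\operatorname{load}(F,H)=1$ by Lemma 5.

Conversely, suppose that $\operatorname{load}(F,H)\le\beta$. By Lemma 5, the items can be split into sets $I_u$ whose vectors sum to at most $\beta$ times the vector of $u$. The adjacency coordinates show that every item of $I_u$ is adjacent to $u$. Taking for $\omega$ the indicator of its type shows that some label of $u$ covers it. Consider the linear program
$$\max\Big\{\sum_{j\in I_u}\omega_j\;:\;\omega\ge0,\ \sum_{j\in I_u\text{ covered by }(u,\sigma)}\omega_j\le1\ \text{ for all }\sigma\Big\}.$$
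Its feasible region lies in the unit cube. By Cramer's rule, an optimal vertex becomes integral when multiplied by some positive integer $\Delta\le\vartheta!$. Extended by zero to the other types, this multiple defines a weight coordinate in which $u$ has entry at most $\Delta$. The optimum is therefore at most $\beta$.

By duality, there are weights $y(u,\sigma)$ of total at most $\beta$ that cover every item of $I_u$ with weight at least 1. By Lemma 12, $X$ is not a no-instance.

If $F$ has more leaves than $H$, we answer no. Otherwise we attach paths to the root of $F$ until the numbers agree. This preserves both $\operatorname{load}(F,H)=1$ and $\operatorname{load}(F,H)>\beta$. Lemma 4 now gives the statement for height 3.

The proof of Lemma 4 remains valid with $\mu_3=0$. A level-2 node then acts as one processor whose capacity is its number of leaves, since unit vertices can be spread evenly over these leaves at no cost. This gives the statement for height 2. ◀

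The heights cannot be lowered. Height 1 with arbitrary capacities is solved in [14]. For unit instances of height 2, use [14] to assign the vertices to the level-1 nodes with constant overload. Intersect this partition with the partition of [6] into parts of weight at most $2w(V)/k$, and distribute the pieces greedily within each level-1 node. The overload is $O(1)$. The cost is $O(\log n)\cdot\mathsf{OPT}$, because the optimum cuts on level 2 every edge that it cuts on level 1.

## 3 Partitioning on Arbitrary Hierarchies

In this section we prove Theorem 3. We replace $G$ by a tree and solve a linear program with conditional capacity constraints, in the spirit of Bansal et al. [2]. We round it level by level with a variant of the procedure of Kleinberg and Tardos [13].

### 3.1 The Linear Program

We may assume that $\mu_{\ell+1}\le\mu_\ell/2$. To see this, round every positive sum $\sum_{j\ge\ell}\mu_j$ up to a power of two, and leave zero sums unchanged. Among the levels with the same rounded value, keep only the deepest, and make that value its price. Join each kept node to its nearest kept ancestor or to the root. This increases the cost of every mapping by a factor between 1 and 4.

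We may also assume that the workload is a tree, by the following result.

▶ **Theorem 13** ([17]). *For a connected graph $G$, one can compute in polynomial time a distribution over trees $T$ with leaf set $V$ that has the following properties. The cost of a tree edge is the cost of the cut that it induces in $G$. The nodes of $T$ are mapped to $V$, with the leaves fixed, and its edges are mapped to paths of $G$ between the images of their ends. For every edge $e$ of $G$, the expected total cost of the tree edges routed through $e$ is $O(\log n)\,c(e)$.*

We sample such a tree and give its inner nodes weight 0. If $G$ is disconnected, we join the trees of its components by edges of cost 0. By the triangle inequality, a mapping of $T$ costs at least as much as its restriction to $G$, and the expected optimum for $T$ is $O(\log n)\cdot\mathsf{OPT}$. From now on $c$ denotes the costs in $T$, and $|T|$ is its number of nodes.

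Remove a centroid of $T$ and recurse on the components. Write $z\preceq u$ if $u$ belongs to the component in which $z$ was chosen. For every $u$, the nodes $z\preceq u$ form a chain of length at most $\log|T|+1$. Every connected set $S$ contains a unique *center* $z$ with $z\preceq u$ for all $u\in S$.

A *state* of level $\ell$ is a tuple $\sigma=(a;z_1,\dots,z_\ell)$, where $a$ is a level-$\ell$ node of $H$ and $z_1\preceq\dots\preceq z_\ell$. Its parent is obtained by deleting $z_\ell$ and replacing $a$ with its parent. The states form a tree with root $\sigma_0$, and each level has at most $k|T|^22^h$ of them. For $\ell\ge1$, let $T(\sigma,v)$ be the set of nodes whose path to $z_\ell$ contains $v$.

The linear program has a variable $y_u(\sigma)\ge0$ for every node $u$ of $T$ and every state $\sigma$. For a processor $x$, let $y_u(\sigma,x)$ be the sum of $y_u$ over the level-$h$ states in the subtree of $\sigma$ that have processor $x$. Let $\delta_\ell(uv)=\sum_\sigma|y_u(\sigma)-y_v(\sigma)|$, where the sum is over the states of level $\ell$. We minimize $\sum_{uv\in E(T)}c(uv)\sum_\ell\mu_\ell\delta_\ell(uv)$ subject to
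$$y_u(\sigma_0)=1,\qquad y_u(\sigma)=\sum_{\sigma'\text{ child of }\sigma}y_u(\sigma')\quad\text{for all }u\text{ and all }\sigma\text{ of level}<h,\tag{3}$$
$$\sum_uw(u)\,y_u(\sigma_0,x)\le b(x)\quad\text{for all }x,\tag{4}$$
$$\sum_{u\in T(\sigma,v)}w(u)\,y_u(\sigma,x)\le b(x)\,y_v(\sigma)\quad\text{for all }x,\ v\text{ and }\sigma\ne\sigma_0.\tag{5}$$

▶ **Lemma 14.** *Every mapping $f$ of $T$ with overload at most 1 gives a feasible solution of value $\operatorname{cost}(f)$.*

**Proof.** Let $z_\ell(u)$ be the center of the maximal connected set that contains $u$ and on which $f_\ell$ is constant. These sets are nested, so $(f_\ell(u);z_1(u),\dots,z_\ell(u))$ is a state. Let $y_u$ be 1 on these states and 0 elsewhere. Constraints (3) and (4) clearly hold. Adjacent nodes have the same level-$\ell$ state exactly if $f_\ell$ agrees on them, so the value is $\operatorname{cost}(f)$.

The nodes with state $\sigma=(a;z_1,\dots,z_\ell)$, if there are any, form a connected set that contains $z_\ell$. If $v$ is outside this set, so is all of $T(\sigma,v)$, and both sides of (5) are 0. Otherwise (5) follows from the capacity of $x$. ◀

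### 3.2 Rounding

Let $y$ be an optimal solution, and choose $\xi\in[0,1)$ uniformly. For every state $\sigma\ne\sigma_0$, take the forest induced by the nodes with $y_u(\sigma)>0$. Delete each edge $uv$ with $\lfloor\xi+\ln y_u(\sigma)\rfloor\ne\lfloor\xi+\ln y_v(\sigma)\rfloor$. The components are the *blocks* of $\sigma$. Within a block, the values $y_u(\sigma)$ differ by a factor of less than 3. We add empty blocks so that every state has exactly $|T|$ blocks.

Start with the single cluster $V(T)$ in state $\sigma_0$. For $\ell=1,\dots,h$, apply Algorithm 1 to every cluster of level $\ell-1$. Finally, map each cluster of level $h$ to the processor of its state.

> **Algorithm 1** split$(C,\sigma)$
>
> $A\leftarrow C$
> **while** $A\ne\emptyset$ **do**
> &emsp;Choose a child $\sigma'$ of $\sigma$, a block $S$ of $\sigma'$ and $\theta\in[0,1)$, all uniformly.
> &emsp;$C'\leftarrow\{u\in A\cap S:\theta<y_u(\sigma')/y_u(\sigma)\}$
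> &emsp;If $C'\ne\emptyset$, make it a new cluster with state $\sigma'$.
> &emsp;$A\leftarrow A\setminus C'$
> **end while**

Write $p_u(\sigma')=y_u(\sigma')/y_u(\sigma)$, and let $\rho$ be the probability of choosing a given child and block. In each round, a node $u\in A$ is captured with state $\sigma'$ with probability $\rho\,p_u(\sigma')$. In total it is captured with probability $\rho$. So the expected number of rounds is polynomial in $|T|$ and the number of states. Moreover, by induction on the level, $u$ joins a cluster with state $\sigma$ with probability exactly $y_u(\sigma)$, for every value of $\xi$.

▶ **Lemma 15.** *The expected cost of the mapping is at most 16 times the value of $y$.*

**Proof.** Fix an edge $uv$, and let $m(\sigma)=\min\{y_u(\sigma),y_v(\sigma)\}$. For every $\xi$, the two nodes share a cluster with state $\sigma$ with probability at most $m(\sigma)$. They are then separated exactly if the first round that captures one of them misses the other. The conditional probability of this is at most
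$$\sum_{\sigma'}|p_u(\sigma')-p_v(\sigma')|\;+\;2\sum_{\sigma':\ uv\text{ deleted for }\sigma'}\min\{p_u(\sigma'),p_v(\sigma')\},\tag{6}$$
where $\sigma'$ ranges over the children of $\sigma$.

Let $\epsilon(\sigma')=|y_u(\sigma')-y_v(\sigma')|$, and assume that $0<y_u(\sigma)\le y_v(\sigma)$. Then
$$m(\sigma)\,|p_u(\sigma')-p_v(\sigma')|\le\epsilon(\sigma')+p_v(\sigma')\big(y_v(\sigma)-y_u(\sigma)\big).$$
By (3), the first sum in (6), multiplied by $m(\sigma)$, is therefore at most $2\sum_{\sigma'}\epsilon(\sigma')$.

For the second sum, note that $m(\sigma)\min\{p_u(\sigma'),p_v(\sigma')\}\le m(\sigma')$. If $m(\sigma')>0$, the edge is deleted for $\sigma'$ with probability at most $|\ln y_u(\sigma')-\ln y_v(\sigma')|\le\epsilon(\sigma')/m(\sigma')$. In expectation over $\xi$, the second term thus also contributes at most $2\sum_{\sigma'}\epsilon(\sigma')$.

Summing over the states $\sigma$ of level $\ell-1$, we find that $u$ and $v$ first lie in different clusters on level $\ell$ with probability at most $4\delta_\ell(uv)$. In that case the edge costs at most $2c(uv)\sum_{j\ge\ell}\mu_j\le4c(uv)\mu_\ell$. ◀

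▶ **Lemma 16.** *With probability at least $3/4$, the overload is at most $12(h+1)\ln(8k)$.*

**Proof.** Fix $\xi$ and a processor $x$. For a set $C$ of nodes with $y_u(\sigma)>0$, define
$$L(C,\sigma)=\frac1{b(x)}\sum_{u\in C}w(u)\frac{y_u(\sigma,x)}{y_u(\sigma)}.$$
By (4), the initial cluster has $L\le1$. Every other cluster $C$ lies in a block of its state $\sigma$. Let $v$ be the node of this block that is closest to the last entry of $\sigma$. The block is contained in $T(\sigma,v)$, and its nodes satisfy $y_u(\sigma)\ge y_v(\sigma)/3$. Hence (5) gives $L(C,\sigma)\le3$.

Consider a round that creates a cluster $C'$ on level $\ell$, and condition on the past. Let $X=L(C',\sigma')$ and $Y=L(C',\sigma)$, both of which are 0 if $C'$ is empty. They lie in $[0,3]$, and
$$\mathbb E[X]=\frac{\rho}{b(x)}\sum_{u\in A}w(u)\sum_{\sigma'}\frac{y_u(\sigma',x)}{y_u(\sigma)}=\rho\,L(A,\sigma)=\mathbb E[Y].$$

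Let $\lambda_\ell=1/(12(\ell+1))$, so that $\lambda_{\ell-1}-\lambda_\ell\ge6\lambda_{\ell-1}^2$. The variable $Z=\lambda_\ell X-\lambda_{\ell-1}Y$ satisfies $|Z|\le1$ and $Z^2\le3\lambda_{\ell-1}^2(X+Y)$. From $e^Z\le1+Z+Z^2$ we obtain
$$\mathbb E[e^Z]\le1+(\lambda_\ell-\lambda_{\ell-1}+6\lambda_{\ell-1}^2)\,\mathbb E[Y]\le1 .$$
The product of $e^Z$ over the rounds of the whole algorithm is thus a nonnegative supermartingale. Its final value has expectation at most 1.

The values $Y$ in one call of Algorithm 1 sum to $L(C,\sigma)$. Therefore the sum of all $Z$ telescopes to $\lambda_h\Lambda-\lambda_0L(V(T),\sigma_0)$, where $\Lambda$ is the final load of $x$ divided by $b(x)$. Hence $\mathbb E[e^{\lambda_h\Lambda}]\le e^{1/12}<2$.

By Markov's inequality, $\Lambda$ exceeds $\ln(8k)/\lambda_h$ with probability at most $1/(4k)$. A union bound over the processors finishes the proof. ◀

**Proof of Theorem 3.** By Theorem 13 and Lemmas 14 and 15, the expected cost of the mapping is $O(\log n)\cdot\mathsf{OPT}$. By Markov's inequality and Lemma 16, one run meets both guarantees with probability at least $1/2$. To reduce the failure probability, we repeat and return the cheapest mapping that meets the overload bound. The size of the linear program and the expected number of rounds are polynomial in the input size and $2^h$. ◀
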